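# Minimal and Canonical Alternating Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deterministic and residual nondeterministic automata have canonical minimal representatives, and the learning algorithms L\* and NL\* converge to them. Berndt, Liśkiewicz, Lutter, and Reischuk [4] asked for a counterpart for alternating finite automata (AFA). We show that no succinct one exists. Every canonical form that is independent of the names of the letters can be exponentially larger than a minimal AFA, and doubly exponentially larger if it has to be residual. As our main results we determine the complexity of minimization. Finding the least number of states of an AFA is NEXP-complete, even for a language given by a deterministic automaton over three letters. For residual AFAs the problem is EXPSPACE-complete, and so is testing residuality. It is even EXPSPACE-hard to tell a residual AFA from one whose equivalent residual AFAs are all exponentially larger.

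## 1 Introduction

An algorithm that infers a finite automaton has to choose one among the many that accept the target language. Ideally this automaton is small, is determined by the language alone, and can be computed efficiently. For deterministic automata (DFA) all three goals are met by the minimal DFA, which is the output of Angluin's algorithm L\* [1].

For nondeterministic automata (NFA) minimal representatives are not unique, and minimization is PSPACE-complete even if the input is a DFA [14]. Denis, Lemay, and Terlutte [11] recovered uniqueness by requiring every state to accept a residual language. Among these residual NFAs (RNFA) there is a canonical one with the least number of states, and it is learned by the algorithm NL\* [5]. Residuality of an NFA can be tested in polynomial space, and the test is complete for this class [11].

Alternating finite automata (AFA) [7] can be doubly exponentially smaller than DFAs. Angluin, Eisenstat, and Fisman [2] introduced residual AFAs (RAFA) together with the learning algorithm AL\*. Berndt, Liśkiewicz, Lutter, and Reischuk [4] showed that AL\* may return a non-residual automaton and repaired this with their algorithm AL\*\*. They identified the residuality test as the main obstacle, and they gave a logarithmic approximation for the smallest set of states available in a given observation table. They closed with the problem of finding a meaningful notion of a canonical AFA.

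Later work constructs succinct automata from generating sets of algebras [13], gives a common account of several canonical automata [19], and minimizes the states within a table by integer programming [15]. None of it bounds the result by the size of a smallest AFA or RAFA for the language. The lack of methods for reducing the states of an AFA was also noted in [10].

If transition formulas may contain negations, the minimization problem is well understood. The optimal number of states is the logarithm, rounded up, of the size of the minimal DFA for the reversed language [7,17], and it can be computed in polynomial space. For the usual AFAs with positive formulas, PSPACE-hardness is inherited from the universality problem of NFAs. A matching upper bound does not follow, because an automaton with fewer states may need exponentially long formulas. To our knowledge the complexity has been open, both for AFAs and for RAFAs.

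In this paper we settle these questions.

- **Canonical forms.** There are languages with RAFAs of $2n+4$ states on which every canonical form that commutes with renaming letters has more than $2^n$ states. If the form is residual, it has at least $2^{2^n}$ states, which is almost the size of the minimal DFA (Theorem 1).
- **AFAs.** Minimization is NEXP-complete, even if the input is a DFA over three letters. Deciding whether a given AFA is minimal is coNEXP-complete (Theorem 2).
- **RAFAs.** Testing residuality and minimization are EXPSPACE-complete, and the minimum cannot be approximated in any useful sense (Theorem 3).

By the hierarchy theorems, none of these decision problems can be solved in polynomial time, and those on RAFAs cannot be solved in polynomial space. No unproven assumption is needed.

Our proofs use several known ideas. We read an AFA from right to left as a deterministic machine [7,17], and Lemma 1 is the construction of [2,4] applied to an infinite table. The proof of Theorem 3 verifies a computation cell by cell, as Kozen did for the intersection of DFAs [16]. It amplifies the gap by pairwise independent sampling [8]. A gap version of the intersection problem was first shown to be hard in [9].

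Section 2 fixes the notation and describes the possible state sets of an AFA. Section 3 treats canonical forms. Sections 4 and 5 deal with the minimization of AFAs and RAFAs, and Section 6 discusses what remains open. Two routine proofs are given in the appendix.

## 2 Preliminaries

Bit vectors are ordered componentwise, and $|y|$ is the number of ones in the vector $y$. Logarithms are binary. Hardness refers to polynomial-time many-one reductions.

### 2.1 Automata

**Definition 1.** An *AFA* over $\Sigma$ is a tuple $\mathfrak A=(Q,Q_0,F,\delta)$ with a finite set $Q$ of states and $F\subseteq Q$. The initial configuration $Q_0$ and the transitions $\delta(q,a)$ are formulas over $Q$ built from $\wedge$, $\vee$, true and false.

Every word $v$ has a vector $\mathrm{vec}(v)\in\{0,1\}^Q$. The vector $\mathrm{vec}(\epsilon)$ is the characteristic vector of $F$, and $\mathrm{vec}(av)[q]$ is the value of $\delta(q,a)$ at $\mathrm{vec}(v)$. The automaton *accepts* $v$ if $Q_0$ is true at $\mathrm{vec}(v)$. The *language of the state* $q$ is $\{v\mid \mathrm{vec}(v)[q]=1\}$.

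An AFA is *minimal* if no equivalent AFA has fewer states. When an AFA is the input of an algorithm, its formulas are written out.

For a language $L$, the *column* of a word $v$ is $\mathrm{col}(v)=\{u\mid uv\in L\}$. The number $\hat\kappa_L$ of columns is the number of states of the minimal DFA for the reverse of $L$.

**Lemma 1.** *Let $L,L_1,\dots,L_k$ be languages, and let $\mathrm{vec}(v)\in\{0,1\}^k$ record which $L_i$ contain $v$. There is an AFA for $L$ whose states have the languages $L_1,\dots,L_k$ iff $\mathrm{vec}(v)\le\mathrm{vec}(v')$ always implies*

1. *$\mathrm{vec}(av)\le\mathrm{vec}(av')$ for all $a\in\Sigma$, and*
2. *$v\in L\Rightarrow v'\in L$.*

*In this case $\mathrm{vec}(v)\le\mathrm{vec}(v')$ implies $\mathrm{col}(v)\subseteq\mathrm{col}(v')$.*

*Proof.* The conditions are necessary because the formulas are monotone. The last claim follows by applying the first condition repeatedly and then the second.

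For sufficiency let $M(v)=\bigwedge_{i:\,v\in L_i}q_i$. There are finitely many such monomials, and $M(v)$ is true at $\mathrm{vec}(v')$ iff $\mathrm{vec}(v)\le\mathrm{vec}(v')$. Put
$$\delta(q_i,a)=\bigvee_{v:\,av\in L_i}M(v),\qquad Q_0=\bigvee_{v\in L}M(v),\qquad F=\{q_i\mid\epsilon\in L_i\}.$$
By the first condition, $\delta(q_i,a)$ is true at $\mathrm{vec}(v')$ iff $av'\in L_i$. By induction on the word length, $q_i$ has the language $L_i$. By the second condition the automaton accepts $L$. □

### 2.2 Residuality

The *residual languages* of $L$ are the sets $u^{-1}L=\{v\mid uv\in L\}$. An AFA for $L$ is *residual* if the language of every state is of this form. Any such $u$ is an *access word* of the state.

**Lemma 2.** *Residual languages $R_1,\dots,R_k$ of $L$ are the state languages of an RAFA for $L$ iff for all $v,v'$ with $\mathrm{col}(v)\not\subseteq\mathrm{col}(v')$ some $R_i$ contains $v$ but not $v'$.*

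*Proof.* Necessity is the last claim of Lemma 1. Conversely, the condition implies that $\mathrm{vec}(v)\le\mathrm{vec}(v')$ is equivalent to $\mathrm{col}(v)\subseteq\mathrm{col}(v')$. This inclusion is preserved when a letter is put in front of both words, and it implies $v\in L\Rightarrow v'\in L$. Hence Lemma 1 applies. □

### 2.3 Backward Machines

We define all our languages by deterministic machines that read from right to left.

**Definition 2.** A *backward machine* $\mathfrak M$ consists of a finite set $P$ of *points*, a start point $p_0$, a function $\mathrm{acc}\colon P\to\{0,1\}$, and a map $a\colon P\to P$ for every letter $a$.

- A word $v=a_1\cdots a_j$ acts as the map $a_1\circ\dots\circ a_j$, and $L(\mathfrak M)=\{v\mid \mathrm{acc}(v(p_0))=1\}$. A *program* is a word written in the order in which its letters are applied, that is, reversed.
- We write $p\preceq p'$ if $\mathrm{acc}(u(p))\le\mathrm{acc}(u(p'))$ for all words $u$. The machine is *reduced* if all points are reachable from $p_0$ and $\preceq$ is antisymmetric.
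- An injection $\beta\colon P\to\{0,1\}^k$ induces the order $p\sqsubseteq p'\iff\beta(p)\le\beta(p')$. It is an *encoding of dimension* $k$ if $\mathrm{acc}$ and all letters are monotone with respect to $\sqsubseteq$.

Note that $\mathrm{col}(v)\subseteq\mathrm{col}(v')$ iff $v(p_0)\preceq v'(p_0)$. Every order for which $\mathrm{acc}$ and the letters are monotone is contained in $\preceq$. If all points are reachable, we may identify the residual language $u^{-1}L(\mathfrak M)$ with the set $\{p\mid\mathrm{acc}(u(p))=1\}$.

**Lemma 3.** *If $\mathfrak M$ has an encoding of dimension $k$, then $L(\mathfrak M)$ has an AFA with $k$ states. Conversely, if $\mathfrak M$ is reduced, $|P|=2^k$, and $L(\mathfrak M)$ has an AFA with at most $k$ states, then $\mathfrak M$ has a bijective encoding of dimension $k$.*

*Proof.* For the first claim apply Lemma 1 with $\mathrm{vec}(v)=\beta(v(p_0))$.

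For the second, words with equal vectors have equal columns and therefore lead to the same point. Thus $\mathrm{vec}(v)\mapsto v(p_0)$ is a well-defined surjection from a set of at most $2^k$ vectors onto $P$. Hence the AFA has exactly $k$ states, every vector occurs, and the map is a bijection. By Lemma 1 its inverse is an encoding. □

The columns of a regular language form a reduced backward machine, and every injection into an antichain is an encoding. The least number $k$ of states of an AFA for $L$ therefore satisfies
$$\lceil\log\hat\kappa_L\rceil\ \le\ k\ \le\ \min\Big\{j\ \Big|\ \tbinom{j}{\lfloor j/2\rfloor}\ge\hat\kappa_L\Big\}.\tag{1}$$
The two bounds differ by at most $\frac12\log (k+1)+O(1)$. Given an AFA, they can be computed in polynomial space by counting its reachable vectors up to equivalence.

## 3 Canonical Alternating Automata

A canonical automaton should reflect the structure of the language and not the way its letters are named. We formalize this as follows.

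**Definition 3.** A *canonical form* assigns to every alphabet $\Sigma$ and every regular $L\subseteq\Sigma^*$ an AFA for $L$. Let $S(L)$ be the set of state languages of this AFA. The form *respects* a morphism $h\colon\Gamma^*\to\Sigma^*$ if
$$S(h^{-1}(L))=\{h^{-1}(K)\mid K\in S(L)\}$$
for all regular $L\subseteq\Sigma^*$. It is *invariant* if it respects all bijective renamings of letters. It is *intrinsic* if it respects all surjective morphisms.

Thus an intrinsic form also keeps its states when new letters are introduced as abbreviations for words. For surjective $h$, the map $h^{-1}$ is injective, commutes with Boolean operations, and sends the residual languages of $L$ onto those of $h^{-1}(L)$. Hence the minimal DFA, the canonical RNFA, its universal dual, and the átomaton [6] are all intrinsic.

**Theorem 1.** *For every $n\ge2$ there are a language $K_n$ over six letters and a language $K_n'$ over a larger alphabet with the following properties.*

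1. *Both have an RAFA with $2n+4$ states and a DFA with at most $2^{2^n}+(n+1)2^n+2$ states.*
2. *Every invariant canonical form assigns to $K'_n$ an AFA with more than $2^n$ states. If this AFA is residual, it has at least $2^{2^n}$ states.*
3. *For intrinsic forms the same bounds hold for $K_n$.*

*Proof.* Let $m=2^n$. Consider the backward machine with the points $p_0$, $\mathbf 0$, $\mathbf 1$ and $(c,b)\in\mathbb Z_m\times\{0,1\}$. Only $\mathbf 1$ is accepting, and all letters fix $\mathbf 0$ and $\mathbf 1$. The letters are:

- `init` sends $p_0$ to $(0,0)$ and every pair to $\mathbf 0$.
- `inc` and `dbl` send $(c,b)$ to $(c+1,b)$ and $(2c,b)$, respectively. The letter `flip` exchanges $(0,0)$ and $(0,1)$ and fixes the other pairs. These three letters fix $p_0$.
- `high` sends $(c,b)$ to $\mathbf 1$ if $c\ge m/2$, and `out` does so if $b=1$. Both send the remaining pairs and $p_0$ to $\mathbf 0$.

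All points are reachable. Let $K_n$ be the language of this machine.

For $f\colon\mathbb Z_m\to\{0,1\}$ let $g_f$ send $(c,b)$ to $(c,b\oplus f(c))$ and fix the other three points. Every $g_f$ is a composition of `inc` and `flip`.

*The residual languages.* Each of them contains $\mathbf 1$ and does not contain $\mathbf 0$, so we list only the other points. Before its first letter `init`, `high` or `out`, a program acts on pairs as $(c,b)\mapsto(2^ic+j,\ b\oplus f(c))$ with $0\le i\le n$. The residual languages are therefore

- $\emptyset$ and $\{p_0\}$,
- the at most $(n+1)m$ sets $\{(c,b)\mid (2^ic+j)\bmod m\ge m/2\}$, and
- the $2^m$ sets $R_f=\{(c,b)\mid b\oplus f(c)=1\}$.

This gives the bound on the DFA.

The choices $i<n$ and $j\in\{0,m/2\}$ yield the $2n$ sets that prescribe one binary digit of $c$. Add $\emptyset$, $\{p_0\}$, and the two sets $R_f$ with constant $f$. For distinct points $p\ne\mathbf 0$ and $p'\neq\mathbf 1$, one of these $2n+4$ residual languages contains $p$ but not $p'$. Lemma 2 gives the RAFA.

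*The symmetries.* Let $\Gamma$ be the set of all maps on the points that are induced by words. Let $K'_n$ be the language of the same machine with $\Gamma$ as its alphabet. It has the same residual sets, so the first claim holds for it too.

The map $\pi_f(t)=g_f\circ t\circ g_f$ permutes $\Gamma$, and $f\mapsto\pi_f$ is an action of the group $\mathbb Z_2^m$. For $v\in\Gamma^*$ we have
$$\pi_f(v)(p_0)=g_f(v(p_0)).$$
So the renaming $\pi_f$ preserves $K'_n$. For an invariant form it therefore permutes $S(K'_n)$.

Let $f\ne0$. Choose $c$ with $f(c)=1$ and a word $v$ leading to $(c,0)$. Then $\pi_f(v)$ leads to $(c,1)$, so the two words have different columns. By Lemma 1 some state language contains exactly one of them, and this language is moved by $\pi_f$. Thus $\mathbb Z_2^m$ acts faithfully on $S(K'_n)$, and $2^m$ divides $|S(K'_n)|!$. The exponent of $2$ in $k!$ is less than $k$ for $k\ge1$, so $|S(K'_n)|>m$.

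If the automaton is residual, then by Lemma 2 some state contains $(0,1)$ but not $(0,0)$. This state is one of the sets $R_{f'}$. Since $\pi_f$ turns $R_{f'}$ into $R_{f\oplus f'}$, all $2^m$ of these sets are states.

Finally, let $h$ send every element of $\Gamma$ to a word inducing it, using the six letters for their own maps. Then $h$ is surjective and $K'_n=h^{-1}(K_n)$. For an intrinsic form, $h^{-1}$ is a bijection from $S(K_n)$ to $S(K_n')$ that preserves residuality. This proves the third claim. □

Both bounds have the right order. If $L$ has an AFA with $k$ states, then its átomaton has at most $\hat\kappa_L\le2^k$ states, and its minimal DFA has at most $2^{2^k}$ states.

## 4 Minimizing Alternating Automata

One may give up invariance and ask for any minimal automaton. Our first main result determines the cost.

**Theorem 2.** *Given an AFA $\mathfrak A$ and a number $k$, it is NEXP-complete to decide whether an equivalent AFA with at most $k$ states exists. This remains true if $\mathfrak A$ is a DFA over three letters. Deciding whether a given AFA over three letters is minimal is coNEXP-complete.*

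Embedding a given partial order into a cube of least dimension is NP-hard, see [12]. That result does not apply here, because an encoding may drop comparabilities, and by (1) dropping all of them costs only a few states. We therefore construct a machine with exactly $2^k$ points. An encoding of dimension $k$ then fills the whole cube, and every interval of its order is a Boolean lattice. The machine has exponentially many intervals of eight points, each of which can be made a Boolean lattice in several ways. These choices represent the solution of a colouring problem.

### 4.1 A Colouring Problem

A map $\pi\colon\{0,1\}^r\to\{0,1\}^r$ is a *projection* if every output bit is a constant or a copy of an input bit.

An instance of PROJECTION-COLOURING is a nonempty list of *constraints* $(\pi,c,\pi',c')$. Here $\pi,\pi'$ are projections for a common $r\ge1$, and $c,c'\in\{1,2,3\}$. A *solution* is a map $\chi\colon\{0,1\}^r\to\{1,2,3\}$ such that no constraint and no $x\in\{0,1\}^r$ satisfy both $\chi(\pi(x))=c$ and $\chi(\pi'(x))=c'$.

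**Lemma 4.** *Deciding whether an instance of PROJECTION-COLOURING has a solution is NEXP-hard.*

This is a variant of the hardness of the Bernays–Schönfinkel class [18]. A proof is given in Appendix A.

### 4.2 The Machine

Fix an instance with $t$ constraints. By repeating constraints we may assume that $t+2=2^s$. We number them $2,\dots,t+1$. We first construct a machine $\mathfrak M$ with polynomially many letters.

**Points.** Let $k=2r+s+3$ and $P=\{0,1\}^k$. A point consists of $r$ *blocks* of two bits, a *tag* of $s$ bits that is read as a number, and a *tail* of three bits. Blocks and tag together form the *head*.

A block is *proper* if it is $01$ or $10$. If all blocks of a point are proper, they encode an *address* $x\in\{0,1\}^r$. We then write the point as $(x,g,y)$ with tag $g$ and tail $y$. The eight points with given $x$ and $g$ form the *fibre* $Y_{x,g}$.

We divide $P$ into *parts*:

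- $D_i$ contains the points whose first improper block is block $i$ and equals $00$.
- $E_i$ contains the points whose first improper block is block $i$ and equals $11$.
- $G_g$ contains the points with only proper blocks and with tag $g$.

The parts are ordered by
$$D_1<\dots<D_r<G_0<\dots<G_{t+1}<E_r<\dots<E_1 .$$
This order satisfies
$$\mathrm{head}(p)\le\mathrm{head}(p')\ \Longrightarrow\ \mathrm{part}(p)\le\mathrm{part}(p').\tag{2}$$
If all blocks of both points are proper, this follows by comparing the tags. Otherwise let $i$ be the first position at which one of them has an improper block. Then block $i$ is $00$ in $p$ or $11$ in $p'$, so $p\in D_i$ or $p'\in E_i$. Both points lie in parts between $D_i$ and $E_i$, which gives (2).

Let $\mathbf 0=0^k$ and $\mathbf 1=1^k$. The start point is $\mathbf 0$, and $\mathrm{acc}(p)=1$ iff $p\in E_1$.

**Probes.** Let $C$ be a part and $\alpha,\alpha'\in\{0,1\}$. Let $q$ be a Boolean function that depends on a single bit of the head or only on the tail. The *probe* $\langle C;\alpha,q,\alpha'\rangle$ is the function on $P$ that equals $\alpha$ on the parts before $C$, equals $q$ on $C$, and equals $\alpha'$ on the parts after $C$. There are polynomially many probes, and $\mathrm{acc}$ is one of them.

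**Letters.** We use two types of maps.

- For a probe $\rho$, the *switch* $[\rho;p,p']$ sends a point to $p$ if $\rho$ is $0$ there, and to $p'$ otherwise.
- For a map $f$ from a part $C$ into some part, the *local map* $[C;f]$ applies $f$ on $C$. It sends the parts before $C$ to $\mathbf 0$ and the parts after $C$ to $\mathbf 1$.

In every local map below, each bit of the new head is a constant or a copy of a bit of the old head. The new tail is a function of the old tail.

Let $e_1,e_2,e_3$ be the tails of weight one, and let $\bar e_j$ be the complement of $e_j$. For $j,c\in\{1,2,3\}$ define a map $\gamma_{j,c}$ on tails. It fixes $e_1$ and sends $\bar e_j$ to $\bar e_c$. It sends all other tails of weight at most one to $000$, and all other tails of weight at least two to $111$.

The machine has four kinds of letters.

1. *Tests.* These are the switches $[\langle C;0,q,1\rangle;\mathbf 0,\mathbf 1]$ for every part $C$ and each of the following functions $q$:
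   - the constant $1$, and each bit of the head;
   - each bit of the tail, if $C$ is some $D_i$ or $E_i$;
   - the predicate "$y=y_0$ or $|y|>|y_0|$" on the tail $y$, for each $y_0\in\{0,1\}^3$, if $C$ is some $G_g$.

2. *Writing letters.*
   - For $C=D_i$ and $C=E_i$ there is a constant switch to some point of $C$. There are also all local maps on $C$ that overwrite a block before block $i$ by a proper block, or a bit after block $i$ by a constant.
   - For $G_0$ there is the switch $[\mathrm{acc};(0^r,0,000),(0^r,0,111)]$. There are also all local maps on $G_0$ that overwrite one block by a proper block.

3. *Framing letters.* For every tag $g$ and all tails $y_0,y_1$ with $y_0=000$ or $y_1=111$ there is a local map on $G_0$. It sends $(x,0,000)$ to $(x,g,y_0)$ and every other $(x,0,y)$ to $(x,g,y_1)$.

4. *Constraint letters.* For the constraint $(\pi,c,\pi',c')$ with number $g$ there are two local maps on $G_g$:
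$$(x,g,y)\mapsto(\pi(x),1,\gamma_{1,c}(y)),\qquad (x,g,y)\mapsto(\pi'(x),1,\gamma_{2,c'}(y)).$$

### 4.3 Analysis

**Lemma 5.** *The machine $\mathfrak M$ is reduced. If $p\preceq p'$, then $\mathrm{part}(p)\le\mathrm{part}(p')$, and the following holds.*

- *If both points lie in the same $D_i$ or $E_i$, then $p\le p'$.*
- *If both lie in the same $G_g$, then they lie in the same fibre, and their tails satisfy $y=y'$ or $|y|<|y'|$.*

*Proof.* The writing letters reach all points of the parts $D_i$ and $E_i$, and all points $(x,0,000)$ and $(x,0,111)$. The framing letters reach the remaining points.

A test followed by $\mathrm{acc}$ evaluates its probe $\rho$. So $p\preceq p'$ implies $\rho(p)\le\rho(p')$ for all probes used in tests. The tests with $q=1$ compare the parts, and the tests of single bits compare these bits. Comparable proper blocks are equal, so in $G_g$ the addresses agree. The test with $y_0=y$ gives the claim on the tails. Together these properties imply that $\preceq$ is antisymmetric. □

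Call an order on a fibre *cubical* if it is a Boolean lattice with least element $000$, greatest element $111$, atoms $e_1,e_2,e_3$, and coatoms $\bar e_1,\bar e_2,\bar e_3$. Its *colour* is the unique $j$ such that $e_1$ is not below $\bar e_j$.

**Lemma 6.** *Consider $\gamma_{j,c}$ as a map between two cubically ordered fibres. It is monotone iff the source has colour $j$ or the target does not have colour $c$.*

*Proof.* The map preserves the least and the greatest element, so only pairs of an atom and a coatom matter. For every such pair except $(e_1,\bar e_j)$, the atom is sent to $000$ or the coatom is sent to $111$. The remaining pair is sent to $(e_1,\bar e_c)$. It violates monotonicity exactly if it is comparable and its image is not. □

**Lemma 7.** *If the instance has a solution, then $\mathfrak M$ has an encoding of dimension $k$. In any case it has an encoding of dimension $k+1$. Both encodings send $\mathbf 0$ and $\mathbf 1$ to the least and the greatest vector.*

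*Proof.* Both encodings will have the following properties.

- They keep the head and send $\mathbf 0,\mathbf 1$ to the extreme vectors.
- They induce the componentwise order on each $D_i$ and $E_i$.
- In every fibre, $000$ is least, $111$ is greatest, and strictly larger elements have tails of larger weight.
- All fibres of $G_0$ are ordered in the same way.

By (2), the induced order respects the order of the parts. So $\mathrm{acc}$ is monotone, and a test or a local map is monotone as soon as it is monotone on its own part. Within $G_g$, comparable points lie in the same fibre. The listed properties now show that all tests, writing letters and framing letters are monotone. It remains to define the encodings and to check the constraint letters.

Let $\chi$ be a solution. Give $Y_{x,0}$ the colour $1$ and $Y_{x,1}$ the colour $\chi(x)$. For the constraint $(\pi,c,\pi',c')$ with number $g$, give $Y_{x,g}$ the colour $1$ if $\chi(\pi(x))=c$, and the colour $2$ otherwise. Since $\chi$ is a solution, this colour is $2$ whenever $\chi(\pi'(x))=c'$.

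Let $\beta$ exchange $\bar e_1$ and $\bar e_j$ in every fibre with assigned colour $j$, and let it fix all other points. Every fibre is then cubically ordered and has its assigned colour. By Lemma 6 the constraint letters are monotone.

For dimension $k+1$ we replace the tail by four bits. In $D_i$ and $E_i$ we append the conjunction of its three bits. In $G_g$ we send $000$ to $0000$, $111$ to $1111$, and the other six tails to the six vectors of weight two. These six tails become pairwise incomparable. Hence every $\gamma_{j,c}$ is monotone. □

**Lemma 8.** *Let $\sqsubseteq$ be a partial order on $P$ for which $\mathrm{acc}$ and all letters are monotone. Suppose that $\mathbf 0\sqsubseteq\mathbf 1$ and that every nonempty interval is a Boolean lattice. Then the instance has a solution.*

*Proof.* Apply the writing letters for $G_0$ to $\mathbf 0\sqsubseteq\mathbf 1$. This gives $(x,0,000)\sqsubseteq(x,0,111)$ for every $x$. The framing letters then give
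$$(x,g,000)\sqsubseteq(x,g,y)\sqsubseteq(x,g,111)\qquad\text{for all }x,g,y.$$

The order $\sqsubseteq$ is contained in $\preceq$. By Lemma 5, the interval between $(x,g,000)$ and $(x,g,111)$ contains no point outside $Y_{x,g}$. So every fibre is a Boolean lattice with eight elements.

Each maximal chain of this lattice has four elements. By Lemma 5 their tails have the weights $0,1,2,3$. Hence the order of every fibre is cubical.

Let $\chi(x)$ be the colour of $Y_{x,1}$. Suppose that $\chi(\pi(x))=c$ and $\chi(\pi'(x))=c'$ for the constraint with number $g$. By Lemma 6, its first letter forces $Y_{x,g}$ to have colour $1$, and its second letter forces colour $2$. This is impossible, so $\chi$ is a solution. □

### 4.4 Reducing the Alphabet

We have to encode the letters in such a way that the number of points remains a power of two. Let $w$ be the least even number such that $\binom{w}{w/2}$ exceeds the number of letters of $\mathfrak M$. Then $2^w$ is polynomially bounded.

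Assign an *instruction* to every $z\in\{0,1\}^w$ of weight $w/2$. An instruction is a letter of $\mathfrak M$ or the symbol `report`, and each one is used at least once.

The machine $\mathfrak M'$ has the points $(p,z)\in P\times\{0,1\}^w$. It starts in $(\mathbf 0,0^w)$ and accepts if $z_1=1$. The letters $b\in\{0,1\}$ send $(p,z)$ to $(p,z_2\cdots z_wb)$. The third letter acts by
$$\#(p,z)=\begin{cases}(a(p),0^w)&\text{if the instruction of $z$ is the letter $a$,}\\ (\mathbf 1,1^w)&\text{if $|z|>w/2$, or the instruction of $z$ is report and $\mathrm{acc}(p)=1$,}\\ (\mathbf 0,0^w)&\text{otherwise.}\end{cases}$$

**Lemma 9.** *From the instance one can compute in polynomial time a DFA for $L(\mathfrak M')$, and also an AFA for $L(\mathfrak M')$ with $k+w+1$ states.*

The proof is given in Appendix B.

*Proof of Theorem 2.* We begin with the upper bound. If the given number is at least the number of states of $\mathfrak A$, the answer is positive. Otherwise guess a start vector, a monotone map for each letter, and a monotone acceptance function on the cube of the given dimension. These tables have exponential size and describe an AFA. Equivalence with $\mathfrak A$ can be checked in exponential time by exploring the reachable pairs of vectors.

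For hardness we show that $L(\mathfrak M')$ has an AFA with at most $k+w$ states iff the instance has a solution.

Shifting in the appropriate $z$ and applying $\#$ simulates a letter of $\mathfrak M$ or evaluates $\mathrm{acc}$. Shifts alone can load any $z$ and expose any of its bits. Hence all points of $\mathfrak M'$ are reachable, and
$$(p,z)\preceq(p',z')\ \Longrightarrow\ p\preceq p'\ \text{ and }\ z\le z'.\tag{3}$$
So $\mathfrak M'$ is reduced and has $2^{k+w}$ points.

Let $\beta$ be either of the encodings in Lemma 7. We claim that $(p,z)\mapsto(\beta(p),z)$ is an encoding of $\mathfrak M'$. The shifts and the acceptance function are monotone. For the letter $\#$, consider $(p,z)\sqsubseteq(p',z')$.

- If $|z|<w/2$, the first image is the least point.
- If $|z'|>w/2$, the second image is the greatest point.
- Otherwise $z=z'$ has weight $w/2$, and the same monotone instruction is applied to both points.

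This proves the claim. By Lemma 3, a solution yields an AFA with $k+w$ states.

Conversely, suppose that such an AFA exists. By Lemma 3, $\mathfrak M'$ has a bijective encoding. Let $\sqsubseteq'$ be its order, which is isomorphic to a cube. Define $p\sqsubseteq p'$ iff $(p,0^w)\sqsubseteq'(p',0^w)$. We check the hypotheses of Lemma 8.

- By the simulation above, $\mathrm{acc}$ and the letters of $\mathfrak M$ are monotone for $\sqsubseteq$.
- By (3), an interval of $\sqsubseteq'$ between two points of $P\times\{0^w\}$ stays within this set. So the intervals of $\sqsubseteq$ are intervals of a cube and hence Boolean lattices.
- The least point $(p,z)$ of $\sqsubseteq'$ satisfies $(p,z)\preceq(\mathbf 0,0^w)$. By (3) and Lemma 5 it equals $(\mathbf 0,0^w)$. In particular $\mathbf 0\sqsubseteq\mathbf 1$.

Thus the instance has a solution.

With Lemma 4, the DFA of Lemma 9 proves NEXP-hardness. The AFA of Lemma 9 is minimal iff the instance has no solution, which proves the last claim. □

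In the automata obtained from a solution, acceptance is decided by the single state $z_1$. So the hardness also holds under the convention that an AFA has one initial state.

## 5 Minimizing Residual AFAs

For NFAs, residuality makes the set of states of a minimal automaton unique. For AFAs it raises the complexity of minimization to EXPSPACE, and no approximation comparable to (1) remains.

**Theorem 3.** *The following problems are EXPSPACE-complete, already over a fixed alphabet:*

- *whether a given AFA is residual;*
- *whether a given AFA has an equivalent RAFA with at most $k$ states.*

*Moreover, there is a constant $c>0$ such that the following gap problems are EXPSPACE-hard.*

1. *Given an AFA with $N$ states, distinguish whether it is residual or every equivalent RAFA has at least $2^{cN}$ states.*
2. *For any fixed $0<\varepsilon<1$, given an RAFA with $N$ states, distinguish whether some equivalent RAFA has at most $N^\varepsilon$ states or all of them have at least $N/2$ states.*

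### 5.1 The Construction

Let $T$ be a deterministic one-tape Turing machine that uses only the cells $0,\dots,2^n-1$ on inputs of length $n$. We assume that no transition leaves its accepting state. By padding, such a machine can decide an EXPSPACE-complete language. Fix an input of length $n$.

For a cell $i$, *checker* $i$ processes a sequence of transitions of $T$. It stores a control state, a head position modulo $2^n$, and the content of cell $i$. These are initialized as in the start configuration.

The checker *objects* to a transition if its source state differs from the stored state. It also objects if the head is on cell $i$ and the symbol read by the transition differs from the stored symbol. In any case it then updates its data as the transition prescribes. At the end of the sequence it objects unless the stored state is accepting.

No checker objects to a sequence iff it is the accepting computation of $T$ on the input. Indeed, the first incorrect transition is noticed by the checker of the cell that is scanned at that time.

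A *seed* $h$ consists of an $n\times2n$ Toeplitz matrix $A$ and a vector $b$ over $\mathrm{GF}(2)$. It takes $O(n)$ bits. For a *round* $j\in\{0,1\}^{2n}$ it selects the cell $h(j)=Aj+b$. For a random seed these cells are uniformly distributed and pairwise independent.

Fix $d$ with $1\le d\le n$. A *record* $y\in\{0,1\}^\ell$ consists of a *key* $z\in\mathbb Z_{2^d}$, a seed $h$, a round $j$, and the data of one checker. We add dummy states and symbols to $T$ so that every bit string of length $\ell$ is a record. There is a constant $C$, independent of $n$ and $d$, with $2\ell+2\le Cn$.

Our backward machine has the points $\mathbf 0$, $\mathbf 1$ and $(y,e)$, where $y$ is a record and $e\in\{0,1\}$ is a *flag*. It starts in $(0^\ell,0)$. Only $\mathbf 1$ is accepting, and all letters fix $\mathbf 0$ and $\mathbf 1$. On $(y,e)$ they act as follows.

| Letter | Action |
|---|---|
| `load`$_b$ for $b\in\{0,1\}$ | Replace $y$ by $y_2\cdots y_\ell b$ and set $e=0$. |
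| `raise` | Set $e=1$. |
| `read`$_b$ for $b\in\{0,1\}$ | Go to $\mathbf 1$ if $y_1=b$, and to $\mathbf 0$ otherwise. |
| `turn` | Replace $z$ by $z+1$. |
| `open` | Go to $\mathbf 1$ if $z=0$ and $e=1$, and to $\mathbf 0$ otherwise. |
| `reset` | Set $j=0$ and initialize checker $h(0)$. |
| a transition of $T$ | Let checker $h(j)$ process it. Set $e=0$ if it objects. |
| `next` | Set $e=0$ if the stored state is not accepting. Then, if $j$ is not the last round, increment $j$ and initialize checker $h(j)$. If it is the last round, go to $\mathbf 1$ if $e=1$ and to $\mathbf 0$ otherwise. |

All points are reachable. Let $L$ be the language of this machine.

**Lemma 10.** *An AFA $\mathfrak A$ for $L$ with $2\ell+2$ states can be computed in time polynomial in $n$. It is residual if $T$ accepts the input. In any case, an RAFA $\mathfrak B$ for $L$ with $2\ell+1+2^d$ states can be computed in time polynomial in $n$ and $2^d$.*

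*Proof.* The states of $\mathfrak A$ are $y_1,\dots,y_\ell,\bar y_1,\dots,\bar y_\ell,e$ and $s$. We represent the point $(y,e)$ by the vector $(y,\bar y,e,0)$, and the points $\mathbf 0$ and $\mathbf 1$ by the two constant vectors. The initial configuration is $s$, and $F$ is given by the vector of the start point.

For every letter, each bit of the image of $(y,e)$ is monotone in $e$. It can therefore be written as $\psi_0(y)\vee(e\wedge\psi_1(y))$. The functions $\psi_0$ and $\psi_1$ are built in a constant number of layers from increments, decrements, comparisons, parities and lookups in the input. Hence formulas for them can be written down in polynomial time. Push the negations to the leaves and replace $\neg y_i$ by $\bar y_i$. The transition formula
$$s\vee\big((y_1\vee\bar y_1)\wedge(\psi_0\vee(e\wedge\psi_1))\big)$$
is then correct on all points, including $\mathbf 0$ and $\mathbf 1$.

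The state $s$ has the access word $\epsilon$. The states $y_i$ and $\bar y_i$ are accessed by the programs that apply `load`$_0$ exactly $i-1$ times and then `read`$_1$ or `read`$_0$.

Suppose that $T$ accepts. Consider the program that applies `reset` and then, $2^{2n}$ times, the accepting computation followed by `next`. It sends every $(y,1)$ to $\mathbf 1$ and every $(y,0)$ to $\mathbf 0$. So the state $e$ is residual as well.

To obtain $\mathfrak B$, replace $e$ by one state $e_z$ for each key $z$. The state $e_z$ stands for the conjunction of $e$ and the literals describing $z$, and its transitions are the conjunctions of their transitions. In all formulas, replace $e$ by $\bigvee_ze_z$. The state $e_z$ is accessed by the program that applies `turn` exactly $2^d-z$ times and then `open`. □

### 5.2 Analysis

**Lemma 11.** *Suppose that $L$ has an RAFA with fewer than $2^d$ states. Then $T$ accepts the input. Moreover, the RAFA has a state all of whose access words are at least as long as the accepting computation.*

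*Proof.* For a key $z$ and a seed $h$, let $y_{z,h}$ be the record with this key and seed, with round $0$, and with checker $h(0)$ initialized. A program *separates* $(z,h)$ if it sends $(y_{z,h},1)$ to $\mathbf 1$ but does not send $(y_{z,h},0)$ to $\mathbf 1$. The pairs separated by a program depend only on its residual language.

Every pair $(z,h)$ is separated by some program made of `turn` and `open`. By Lemma 2 it is therefore separated by a state of the RAFA. Hence some state separates more than a fraction $2^{-d}$ of all pairs. Take any program that accesses this state.

Call a letter of the program *critical* if it is `load`$_b$, `raise`, `read`$_b$, `open`, or a `next` in the last round. Up to the first critical letter, the round is the same for all starting points $(y_{z,h},e)$. So the position of that letter does not depend on the starting point. It exists, because otherwise none of these points would reach $\mathbf 1$.

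Before this letter, the two runs from $(y_{z,h},0)$ and $(y_{z,h},1)$ have equal records. The letters `load`$_b$, `raise` and `read`$_b$ would merge the two runs. The letter `open` would separate only pairs with one particular key, which form a fraction $2^{-d}$. Therefore the first critical letter is a `next` in the last round.

Since the last preceding `reset`, or since its beginning, the program has passed through all $2^{2n}$ rounds. Let $\sigma_j$ be the sequence of transitions it supplied in round $j$. If $(z,h)$ is separated, then the flag has survived. So for no $j$ does checker $h(j)$ object to $\sigma_j$.

Suppose that no $\sigma_j$ is an accepting computation. For each $j$ choose a cell $i_j$ whose checker objects to $\sigma_j$. For a random seed let $X$ be the number of rounds with $h(j)=i_j$. Then $\mathbb E X=2^n$, and $\operatorname{Var}X\le2^n$ by pairwise independence. Chebyshev's inequality gives
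$$\Pr[X=0]\le2^{-n}\le2^{-d}.$$
Only seeds with $X=0$ occur in separated pairs, which contradicts the choice of the state. Hence some $\sigma_j$ is the accepting computation. □

*Proof of Theorem 3.* For an AFA with $N$ states, the reachable vectors form a backward machine with at most $2^N$ points. This machine and its relation $\preceq$ can be computed in exponential time.

A set of points is a residual language iff it arises from the accepting set by repeatedly taking preimages under letters. This can be verified nondeterministically in exponential space, which decides residuality. By Lemma 2, a smallest equivalent RAFA has at most $4^N$ states. One can guess its state languages, verify that they are residual, and check the condition of Lemma 2. By Savitch's theorem both problems are in EXPSPACE.

For hardness let $T$ decide an EXPSPACE-complete language. We may assume that $n$ is large.

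For the first gap problem choose $d=n$ and output $\mathfrak A$, which has $N\le Cn$ states. If $T$ accepts, then $\mathfrak A$ is residual by Lemma 10. Otherwise every equivalent RAFA has at least $2^n\ge2^{N/C}$ states by Lemma 11. Since $2^n>N$, this also proves the hardness of the two decision problems.

For the second gap problem choose $d=\lceil\varepsilon^{-1}\log(Cn)\rceil$ and output $\mathfrak B$. This takes polynomial time, and the number $N$ of states satisfies $2^d\le N\le2^{d+1}$. If $T$ accepts, then $\mathfrak A$ is an equivalent RAFA with at most $Cn\le N^\varepsilon$ states. Otherwise at least $2^d\ge N/2$ states are needed. □

### 5.3 Consequences for Learning

Table-based learners name their states by access words. It was remarked in [4] that a table need not contain an optimal basis. The next result shows that the loss can be exponential for every table of less than doubly exponential size.

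**Corollary 1.** *Over a fixed alphabet there are languages $L_n$ that have RAFAs with $O(n)$ states and satisfy the following for all large $n$. Every RAFA for $L_n$ with fewer than $2^n$ states has a state whose access words all have length at least $2^{2^n}$. In particular, AL\*\* returns at least $2^n$ states on $L_n$, whatever counterexamples it receives and whatever bases it chooses.*

*Proof.* Let $T$ count through at least $2^{2^n}$ tape contents and then accept. Lemmas 10 and 11 with $d=n$ give the first two claims.

The algorithm AL\*\* adds a word $u$ to its prefix-closed set $U$ only if the row of $u$ is not a positive combination of the rows of $U$. In that case there are $v,v'$ such that $\mathrm{col}(v)\setminus\mathrm{col}(v')$ contains $u$ but no earlier word of $U$. Otherwise the disjunction of monomials used in Lemma 1 would represent the row.

Every ordered pair of columns serves in this way at most once. So all words in $U$ have length at most $\hat\kappa_{L_n}^2=2^{O(n)}$. The states of the output have access words in $U$ [4, proof of Lemma 9], and the claim follows. □

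The following table compares our results with the nondeterministic case [11,14].

| | Nondeterministic | Alternating |
|---|---|---|
| Minimization | PSPACE-complete | NEXP-complete |
| Testing residuality | PSPACE-complete | EXPSPACE-complete |
| Minimizing a residual automaton among residual ones | in PSPACE | EXPSPACE-complete |
| Worst case of the best invariant residual form, if the residual optimum is $k$ | $k$ states | $2^{2^{\Theta(k)}}$ states |

## 6 Discussion

We have answered the question of [4] negatively for all canonical forms that do not depend on the names of the letters. In the worst case such a form is exponentially larger than a minimal AFA. If it is residual, it can be forced to keep almost every state of the minimal DFA. One can avoid Theorem 1 by ordering the alphabet and taking the lexicographically first minimal automaton. By Theorems 2 and 3, however, merely counting the states of that automaton is NEXP-hard for AFAs and EXPSPACE-hard for RAFAs. A learning algorithm for alternating automata should therefore aim at guarantees relative to its table, as in [4], or relative to a restricted class of targets.

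As in [2,4], we have measured automata by their number of states. If the total length of the formulas is bounded by a number given in unary, AFA minimization is in PSPACE, since all candidates can be enumerated. The first gap problem of Theorem 3 is not affected by this change, because its positive instances are themselves residual automata of polynomial size.

Two questions about Theorem 2 remain open. Our reduction uses three letters, and we do not know whether two suffice. Furthermore, it is NEXP-hard to distinguish $k$ from $k+1$ states, while (1) achieves an additive error of $\frac12\log k+O(1)$ in polynomial space. It would be interesting to know where between these bounds the problem becomes easier.

## References

1. Dana Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75(2):87–106, 1987.
2. Dana Angluin, Sarah Eisenstat, and Dana Fisman. Learning regular languages via alternating automata. In *Proc. 24th IJCAI*, pages 3308–3314, 2015.
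3. László Babai, Lance Fortnow, and Carsten Lund. Non-deterministic exponential time has two-prover interactive protocols. *Computational Complexity*, 1:3–40, 1991.
4. Sebastian Berndt, Maciej Liśkiewicz, Matthias Lutter, and Rüdiger Reischuk. Learning residual alternating automata. *Electronic Colloquium on Computational Complexity*, Report No. 46, 2017.
5. Benedikt Bollig, Peter Habermehl, Carsten Kern, and Martin Leucker. Angluin-style learning of NFA. In *Proc. 21st IJCAI*, pages 1004–1009, 2009.
6. Janusz Brzozowski and Hellis Tamm. Theory of átomata. *Theoretical Computer Science*, 539:13–27, 2014.
7. Ashok K. Chandra, Dexter C. Kozen, and Larry J. Stockmeyer. Alternation. *J. ACM*, 28(1):114–133, 1981.
8. Benny Chor and Oded Goldreich. On the power of two-point based sampling. *Journal of Complexity*, 5(1):96–106, 1989.
9. Anne Condon, Joan Feigenbaum, Carsten Lund, and Peter Shor. Probabilistically checkable debate systems and nonapproximability of PSPACE-hard functions. *Chicago Journal of Theoretical Computer Science*, 1995.
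10. Loris D'Antoni, Zachary Kincaid, and Fang Wang. A symbolic decision procedure for symbolic alternating finite automata. arXiv:1610.01722, 2016.
11. François Denis, Aurélien Lemay, and Alain Terlutte. Residual finite state automata. *Fundamenta Informaticae*, 51(4):339–368, 2002.
12. Michel Habib, Lhouari Nourine, Olivier Raynaud, and Éric Thierry. Computational aspects of the 2-dimension of partially ordered sets. *Theoretical Computer Science*, 312:401–431, 2004.
13. Gerco van Heerdt, Joshua Moerman, Matteo Sammartino, and Alexandra Silva. A (co)algebraic theory of succinct automata. arXiv:1905.05519, 2019.
14. Tao Jiang and Bala Ravikumar. Minimal NFA problems are hard. *SIAM Journal on Computing*, 22(6):1117–1141, 1993.
15. Kazuki Kinoshita and Masaki Waga. Learning alternating real-time automata. arXiv:2606.19822, 2026.
16. Dexter Kozen. Lower bounds for natural proof systems. In *Proc. 18th FOCS*, pages 254–266, 1977.
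17. Ernst Leiss. Succinct representation of regular languages by Boolean automata. *Theoretical Computer Science*, 13:323–330, 1981.
18. Harry R. Lewis. Complexity results for classes of quantificational formulas. *J. Comput. Syst. Sci.*, 21(3):317–353, 1980.
19. Stefan Zetzsche, Gerco van Heerdt, Matteo Sammartino, and Alexandra Silva. Canonical automata via distributive law homomorphisms. arXiv:2104.13421, 2021.

## Appendix A: Proof of Lemma 4

We reduce from oracle-3-satisfiability, which is NEXP-complete [3]. The input is a Boolean formula $B$. The question is whether there is a Boolean function $A$ such that
$$B\big(z,b_1,b_2,b_3,A(b_1),A(b_2),A(b_3)\big)$$
holds for all bit strings $z,b_1,b_2,b_3$ of the prescribed lengths. Write $x=(z,b_1,b_2,b_3)$.

We may use polynomially many unknown colourings of the strings of length $|x|$, where $|x|$ here denotes the length of $x$. They are merged into one by putting a constant binary name in front of the argument. The projections ignore the additional input bits.

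A constraint with two equal halves forbids a single colour. So we can restrict an unknown to the colours $1$ and $2$, which we read as truth values.

Consider a clause of three literals, each of the form $X(\pi(x))$ or its negation, that is to hold for all $x$. Introduce a new three-valued unknown $Y$. For $i=1,2,3$, forbid that $Y(x)=i$ while the $i$-th literal is false. These constraints can be met exactly if the clause holds for all $x$. Shorter clauses are handled by repeating literals.

It remains to express the given condition by such clauses.

- The values $A(b_i)$ are represented by one unknown, applied to $b_i$ padded with zeros.
- An unknown $I$ with the unit clauses $I(1\cdots1)$ and $\neg I(0\cdots0)$ represents the bit $x_i$ as $I(x_i\cdots x_i)$.
- Every gate of $B$ gets an unknown with argument $x$. The usual clauses of at most three literals relate it to the inputs of the gate.
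- A unit clause requires the output gate to be true.

These clauses are satisfiable iff a suitable function $A$ exists. □

## Appendix B: Proof of Lemma 9

### The DFA

Let $\Pi$ be a family of Boolean functions on the points of a backward machine. Suppose that it contains the acceptance function and is closed under $\rho\mapsto\rho\circ a$ for all letters $a$. Then $\Pi$ is the state set of a DFA for the language of the machine. The DFA starts in the acceptance function, moves from $\rho$ to $\rho\circ a$ on the letter $a$, and accepts in $\rho$ if $\rho(p_0)=1$.

The probes form such a family for $\mathfrak M$. Composing a probe with a switch $[\rho;p,p']$ gives a constant, $\rho$, or $\neg\rho$, and all of these are probes. Composing $\langle C';\alpha,q,\alpha'\rangle$ with a local map $[C;f]$ gives a function that is constant before $C$ and constant after $C$. On $C$ it is constant or equal to $q\circ f$. By the form of our local maps, $q\circ f$ depends on one bit of the head or only on the tail. So the result is again a probe.

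We now turn to $\mathfrak M'$. For a probe $\rho$ and bits $\alpha,\alpha'$ define
$$H_{\rho,\alpha,\alpha'}(p,z)=\begin{cases}\rho(a(p))&\text{if the instruction of $z$ is the letter $a$,}\\ \alpha'&\text{if $|z|>w/2$, or the instruction of $z$ is report and $\mathrm{acc}(p)=1$,}\\ \alpha&\text{otherwise.}\end{cases}$$
Let $\Pi'$ consist of the constants, the bits $z_i$, and the functions
$$(p,z)\mapsto H_{\rho,\alpha,\alpha'}(p,\ \text{the last $w$ bits of }zz')\qquad\text{for }z'\in\{0,1\}^{\le w}.$$
This family has polynomial size and contains the acceptance function $z_1$.

Composition with a letter $b\in\{0,1\}$ turns $z_i$ into $z_{i+1}$ or into a constant. In the functions of the last type it replaces $z'$ by $bz'$, unless $z'$ already has length $w$, in which case nothing changes.

For $H\in\Pi'$ the function $\rho'=H(\cdot,0^w)$ is a probe, and
$$H\circ\#=H_{\rho',\,H(\mathbf 0,0^w),\,H(\mathbf 1,1^w)}.$$
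So $\Pi'$ is closed under all three letters. All these operations can be carried out on the descriptions of the functions in polynomial time.

### The AFA

We use the encoding of dimension $k+1$ from Lemma 7, extended by $z$ as in the proof of Theorem 2. We have to write down positive formulas of polynomial size that are correct on all encoded points.

Let $x_i,x_i'$ be the two bits of block $i$, and consider the recursion
$$\theta_i=(x_i\wedge x_i')\vee\big((x_i\vee x'_i)\wedge\theta_{i+1}\big).$$
The formula $\theta_1$ expresses $\mathrm{part}(p)\ge C$ if the recursion is ended as follows:

- for $C=D_j$, put $\theta_j=\text{true}$;
- for $C=E_j$, put $\theta_{j+1}=\text{false}$;
- for $C=G_g$, let $\theta_{r+1}$ be a positive formula saying that the tag is at least $g$.

The condition $\mathrm{part}(p)>C$ is expressed by the formula for the next part, or by false if $C=E_1$.

Every output bit of a local map on $C$ is given by a formula
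$$[\mathrm{part}(p)>C]\ \vee\ \big([\mathrm{part}(p)\ge C]\wedge\varphi\big).$$
Here $\varphi$ is a constant, a bit of the head, or a function of the encoded tail. In the last case $\varphi$ is monotone on the eight encoded tails by Lemma 7. It therefore extends to a positive formula in four variables.

The function $\mathrm{acc}$ and the probes used in tests have formulas of the same form. Each output bit of a switch is a constant or the value of its probe. This gives the required formulas for all letters of $\mathfrak M$.

In $\mathfrak M'$ the shifts only copy bits or write constants. Let $M_z$ be the conjunction of the positions at which $z$ has a one. An output bit of $\#$ is
$$\bigvee_{|z|=w/2+1}M_z\ \vee\bigvee_{|z|=w/2}(M_z\wedge\varphi_z),$$
where $\varphi_z$ is the formula for this bit under the instruction of $z$. Since $2^w$ is polynomially bounded, so is the size of the whole AFA. □
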